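# Group Conditional Online Coverage via a Cauchy Integral: A Short Proof of the POGO Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction (OCP) builds prediction intervals for data streams on which no distributional assumption is made. The POGO algorithm of Bharti, Pal, Teneggi, and Sulam does so for many overlapping groups at once, with no learning rate. The existing proof of its coverage guarantee imports two estimates: the regret bound of Universal Portfolio and a Bernstein-type bound on the Kullback–Leibler (KL) divergence. We give a short proof that needs neither. The inequality of arithmetic and geometric means bounds the algorithm's wealth from below by the mean of a function of a Cauchy variable, and a Gaussian integral then yields exactly the constant in the theorem. The proof is self-contained and uses only one-variable calculus. It keeps every constant, and it allows soft group memberships and unbounded scores.

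## 1 Introduction

A deployed predictor should report its uncertainty, and the report should remain reliable when the data change. OCP methods [6] adjust a prediction interval after each observation, so that a fraction close to $1-\alpha$ of the labels is covered on any stream. Since an overall rate can conceal poor coverage of a subpopulation, group-conditional methods [16] ask for this rate within each of $k$ groups.

Bharti et al. [1] meet this requirement with POGO, which runs one Universal Portfolio per group. Their analysis compares two bounds on the wealth of these portfolios. The total wealth grows at most polynomially, while a group with the wrong coverage rate makes its portfolio exponentially rich.

The difficulty lies in the second bound. The proof in [1] passes to the best constant portfolio through the regret theorem of Cover and Ordentlich [4], and bounds the log wealth of that portfolio by a KL divergence. It then applies a lemma of Liu et al. [8] and solves a quadratic inequality. The two cited results, which are not proved in [1], supply the constants of the theorem.

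**Contributions.** We prove the same theorem from the definition of the algorithm.

1. We bound the wealth directly, by a change of variables that turns the prior into a Cauchy law (Lemma B.1 below). This replaces the regret theorem and the Gamma-function estimates behind it.
2. We obtain the coverage error by integrating one derivative over one interval (Lemma B.2 below). This replaces both the cited KL lemma and the quadratic inequality.

### 1.1 Related Work

Our argument draws on three lines of work.

**Online conformal prediction by betting.** Podkopaev et al. [15] applied coin betting to OCP. Liu et al. [8] introduced the two-stock market used here and proved the marginal guarantee. Bharti et al. [1] extended it to groups. A later multi-level guarantee [9] rests on the same two estimates, and we know of no proof of these bounds that avoids them. We keep three ideas from this literature:

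- the comparison of upper and lower bounds on wealth [1, 8];
- the upper bound itself [8, Lemma A.1], summed over groups as in [1];
- the use of concavity to handle soft memberships [1] (compare [11, Proposition 1]).

**Universal portfolios and the Jeffreys mixture.** Cover [3] observed that the wealth of Universal Portfolio is an average of the wealths of constant portfolios. For the Jeffreys prior, lower bounds on this average go back to universal coding [7, 17] and were carried over to portfolios in [4]. The proofs we know evaluate a Beta integral and then estimate a ratio of Gamma functions or factorials [4, 10, 11, 17]. For non-integer counts, Orabona and Pál [12] use inequalities for the digamma function. Our proof never evaluates the Beta integral, and it treats all real counts alike.

**Maps that preserve the Cauchy law.** If $X$ is standard Cauchy and $p\in[0,1]$, then $(1-p)X-p/X$ is again standard Cauchy. This is a case of a result of Pitman and Williams [13]. For its arcsine form, see Cambanis et al. [2] and Pitman and Yor [14]. The inequality $\mathrm{KL}\le\ln(1+\chi^2)$ is also classical [5], as is bounding a KL divergence through its derivative. We prove each of these facts in the form we use. The step we have not seen elsewhere is combining the first two to bound the Jeffreys mixture.

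## 2 Problem Setting

Fix $\alpha\in(0,1)$. In round $t$, the learner sees membership weights $c_{t,1},\dots,c_{t,k}\in[0,1]$ and chooses a radius $\tau_t\in\mathbb R$. It then sees a non-conformity score $S_t=|Y_t-\hat Y_t|\ge0$. The label is covered when $S_t\le\tau_t$. Scores and weights may be chosen adversarially.

**Group-conditional error.** At horizon $T$, the size and the miss rate of group $j$ are

$$T_j=\sum_{t=1}^T c_{t,j},\qquad p_j=\frac1{T_j}\sum_{t=1}^T c_{t,j}\,\mathbf 1\{S_t>\tau_t\},$$

where we assume $T_j>0$. The quantity to be bounded is

$$\mathsf{MisCov}_T(j)=\left|\frac1{T_j}\sum_{t=1}^T c_{t,j}\,\mathbf 1\{S_t\le\tau_t\}-(1-\alpha)\right|=|p_j-\alpha|.$$

## 3 Group Coverage via Portfolio Optimization

We recall POGO [1, Algorithm 1]. Let $Z_t=\mathbf 1\{S_t\le\tau_t\}-(1-\alpha)$ and $g_{t,j}=c_{t,j}Z_t$. Group $j$ trades two stocks, with returns $1-g_{t,j}/\alpha$ and $1+g_{t,j}/(1-\alpha)$. A portfolio with weight $\lambda$ on the first stock returns

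$$r_{t,j}(\lambda)=1-\frac{\lambda-\alpha}{\alpha(1-\alpha)}\,g_{t,j}=\begin{cases}1-c_{t,j}+c_{t,j}\,\dfrac{\lambda}{\alpha}&\text{if }S_t>\tau_t,\\[2ex]1-c_{t,j}+c_{t,j}\,\dfrac{1-\lambda}{1-\alpha}&\text{if }S_t\le\tau_t.\end{cases}\tag{1}$$

This function is affine in $\lambda$ and positive on $(0,1)$. Write $P_{t,j}=\prod_{i=1}^t r_{i,j}$, with $P_{0,j}=1$. Let

$$d\mu(\lambda)=\frac{d\lambda}{\pi\sqrt{\lambda(1-\lambda)}}$$

be the Jeffreys prior on $(0,1)$. We have normalized it to mass one, which does not affect the algorithm.

Starting from $W_{0,j}=1/k$, POGO computes in round $t$

$$\lambda_{t,j}=\frac{\int\lambda\,P_{t-1,j}(\lambda)\,d\mu(\lambda)}{\int P_{t-1,j}(\lambda)\,d\mu(\lambda)},\qquad\theta_{t,j}=W_{t-1,j}\,\frac{\lambda_{t,j}-\alpha}{\alpha(1-\alpha)},\qquad\tau_t=\sum_{j=1}^k\theta_{t,j}\,c_{t,j}.\tag{2}$$

After seeing $S_t$, it updates

$$W_{t,j}=W_{t-1,j}\,r_{t,j}(\lambda_{t,j})=W_{t-1,j}-\theta_{t,j}\,c_{t,j}\,Z_t.\tag{3}$$

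Since $\lambda_{t,j}\in(0,1)$, all wealths are positive.

## 4 The Coverage Guarantee via a Cauchy Integral

The following is the main theorem of Bharti et al. We prove it in Appendix A.

**Theorem 4.1** (POGO coverage guarantee [1, Theorem 4.1]). *Run POGO at level $\alpha\in(0,1)$ on a stream with $S_t\le Dt^q$ for all $t$, where $D>0$ and $q\ge0$. For $T\ge1$, set*

$$U_T(k)=\ln\left(1+(1-\alpha)\frac{D(T+1)^{q+1}}{q+1}\right)+\frac12\ln(\pi(T+1))+\ln k.$$

*Every group $j$ with $T_j>0$ satisfies*

$$\mathsf{MisCov}_T(j)\le\frac1{T_j}\left[U_T(k)+\sqrt{2T_j\,\alpha(1-\alpha)\,U_T(k)}\right].$$

The proof is organized around one function. For $p\in[0,1]$, with the convention $0^0=1$, let

$$f(\lambda)=\left(\frac\lambda\alpha\right)^{p}\left(\frac{1-\lambda}{1-\alpha}\right)^{1-p},\qquad\lambda\in[0,1].\tag{4}$$

A group of size $n$ and miss rate $p$ has wealth at least $\frac1k\int f^n\,d\mu$. Lemma B.1 shows that the integral is at least $f(p)^n/\sqrt{\pi(n+1)}$. Lemma B.2 shows that $f(p)$ can be close to $1$ only if $p$ is close to $\alpha$. Table 1 compares this route with the original one.

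**Table 1:** The steps of the two proofs.

| Step | Proof in [1] | This proof |
|---|---|---|
| Upper bound on wealth | Three cases | The same bound, from one sign condition |
| The factor $\sqrt{\pi(T+1)}$ | Regret theorem, cited from [4] | A substitution and a Gaussian integral |
| The factor $2\alpha(1-\alpha)$ | KL lemma cited from [8], then a quadratic inequality | One integral over $[\alpha,\alpha+h]$ |
| Results imported | Two | None |

**A slightly sharper bound.** Inequality (7) in the proof uses no growth assumption. Together with Lemma B.2, it gives the conclusion of the theorem for arbitrary scores $S_t\ge 0$, with $U_T(k)$ replaced by

$$\ln\Big(1+(1-\alpha)\sum_{t=1}^TS_t\Big)+\frac12\ln(\pi(T_j+1))+\ln k.$$

The middle term now depends on the size of the group and not on the horizon.

### 4.1 Alternative Shortcuts

Two familiar shortcuts fall short of the theorem. The density of $\mu$ is at least $2/\pi$, so one could use the elementary regret bound for the uniform prior [4]. That turns $\sqrt{\pi(T+1)}$ into $\frac\pi2(T+1)$. One could also use Pinsker's inequality in place of Lemma B.2. That turns $\alpha(1-\alpha)$ into $1/4$, and so loses the fast rate as $\alpha\to0$.

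## 5 Conclusion

The POGO guarantee follows from a telescoping sum, a telescoping product, and two calculus facts about the function (4). The argument also explains the constant $\sqrt{\pi(T+1)}$. Under the Jeffreys prior, the $\chi^2$ divergence $(p-\lambda)^2/(\lambda(1-\lambda))$ is a squared Cauchy variable for every miss rate $p$. A single integral therefore handles all data streams, and no worst case has to be identified.

## References

[1] B. Bharti, A. Pal, J. Teneggi, and J. Sulam. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026. Version of July 8, 2026.

[2] S. Cambanis, R. Keener, and G. Simons. On α-symmetric multivariate distributions. *Journal of Multivariate Analysis*, 13(2):213–233, 1983.

[3] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

[4] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42(2):348–363, 1996.

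[5] A. L. Gibbs and F. E. Su. On choosing and bounding probability metrics. *International Statistical Review*, 70(3):419–435, 2002.

[6] I. Gibbs and E. J. Candès. Adaptive conformal inference under distribution shift. In *Advances in Neural Information Processing Systems*, 2021.

[7] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

[8] T. Liu, E. Dobriban, and F. Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.

[9] T. Liu, E. Dobriban, and F. Orabona. A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.

[10] F. Orabona. A modern introduction to online learning. arXiv:1912.13213.

[11] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. arXiv:2110.14099, 2021.

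[12] F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *Advances in Neural Information Processing Systems*, 2016.

[13] E. J. G. Pitman and E. J. Williams. Cauchy-distributed functions of Cauchy variates. *Annals of Mathematical Statistics*, 38(3):916–918, 1967.

[14] J. Pitman and M. Yor. Some properties of the arc-sine law related to its invariance under a family of rational maps. In *A Festschrift for Herman Rubin*, IMS Lecture Notes–Monograph Series, 2004.

[15] A. Podkopaev, D. Xu, and K.-C. Lee. Adaptive conformal inference by betting. In *International Conference on Machine Learning*, 2024.

[16] R. Ramalingam, S. Kiyani, and A. Roth. The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947, 2025.

[17] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 41(3):653–664, 1995.

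## A Proofs

Throughout, AM–GM means the inequality $x^cy^{1-c}\le cx+(1-c)y$ for $x,y\ge0$ and $c\in[0,1]$.

### A.1 Proof of Theorem 4.1

*Proof.* Fix a group $j$. Put $n=T_j$ and $p=p_j$, and let $f$ be as in (4).

**Upper bound on the wealth.** By the definition of $Z_t$, we have $(\tau_t-S_t)Z_t\ge0$. Summing (3) over the groups gives

$$\sum_{i=1}^k(W_{t,i}-W_{t-1,i})=-\tau_tZ_t\le-S_tZ_t\le(1-\alpha)S_t.$$

The wealths are positive and initially sum to $1$, so

$$W_{T,j}\le1+(1-\alpha)\sum_{t=1}^TS_t.\tag{5}$$

**Lower bound on the wealth.** Since $r_{t,j}$ is affine, (2) gives $r_{t,j}(\lambda_{t,j})=\int P_{t,j}\,d\mu\big/\int P_{t-1,j}\,d\mu$. The product over $t$ telescopes to $kW_{T,j}=\int P_{T,j}\,d\mu$.

Applying AM–GM in the form $1-c+cx\ge x^c$ to each factor (1) gives $P_{T,j}\ge f^n$. By Lemma B.1 below,

$$kW_{T,j}\ge\int f^n\,d\mu\ge\frac{f(p)^n}{\sqrt{\pi(n+1)}}.\tag{6}$$

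**Comparing the bounds.** Together, (5) and (6) give

$$n\ln f(p)\le\ln\Big(1+(1-\alpha)\sum_{t=1}^TS_t\Big)+\frac12\ln(\pi(n+1))+\ln k.\tag{7}$$

The right side is at most $U_T(k)$, because $n\le T$ and $\sum_{t\le T}S_t\le D\int_0^{T+1}x^q\,dx$. Lemma B.2 below, with $u=U_T(k)/n>0$, now gives the claimed bound on $|p-\alpha|$. ∎

## B Useful Lemmas and Inequalities

In both lemmas, $\alpha\in(0,1)$ and $p\in[0,1]$ are arbitrary, and $f$ is given by (4).

### B.1 A lower bound on the Jeffreys average

**Lemma B.1.** *For every real $n>0$,*

$$\int f^n\,d\mu\ge\frac{f(p)^n}{\sqrt{\pi(n+1)}}.$$

*Proof.* Substitute $\lambda=\sin^2\phi$. Under $\mu$, the angle $\phi$ is uniform on $(0,\pi/2)$. By AM–GM,

$$\frac{f(p)}{f(\lambda)}=\left(\frac p\lambda\right)^p\left(\frac{1-p}{1-\lambda}\right)^{1-p}\le\frac{p^2}{\sin^2\phi}+\frac{(1-p)^2}{\cos^2\phi}=1+z^2,$$

where $z=(1-p)\tan\phi-p\cot\phi$.

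We claim that $\mu(|z|\le s)=\frac2\pi\arctan s$ for all $s>0$. This is immediate if $p\in\{0,1\}$, since $|z|$ is then $\tan\phi$ or $\cot\phi$. Otherwise $z$ increases with $\phi$ from $-\infty$ to $\infty$, so $\{|z|\le s\}$ is an interval $[\phi_-,\phi_+]$ with $z(\phi_\pm)=\pm s$. Thus $\tan\phi_+$ and $-\tan\phi_-$ are the two roots of $(1-p)x^2-sx-p=0$. Reading off their sum and product,

$$\tan(\phi_+-\phi_-)=\frac{\tan\phi_+-\tan\phi_-}{1+\tan\phi_+\tan\phi_-}=\frac{s/(1-p)}{1+p/(1-p)}=s.$$

The interval therefore has length $\arctan s$, which proves the claim.

Using the claim and then $1+s^2\le e^{s^2}$,

$$\int\frac{f^n}{f(p)^n}\,d\mu\ \ge\ \int\frac{d\mu}{(1+z^2)^n}\ =\ \frac2\pi\int_0^\infty\frac{ds}{(1+s^2)^{n+1}}\ \ge\ \frac2\pi\int_0^\infty e^{-(n+1)s^2}\,ds\ =\ \frac1{\sqrt{\pi(n+1)}}.\qquad∎$$

### B.2 From the growth rate to the coverage error

**Lemma B.2.** *If $u>0$ and $\ln f(p)\le u$, then $|p-\alpha|\le u+\sqrt{2\alpha(1-\alpha)u}$.*

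*Proof.* Put $v=\alpha(1-\alpha)$ and $h=\sqrt{2vu}$. Replacing $(p,\alpha)$ by $(1-p,1-\alpha)$ leaves the statement unchanged, so assume $p\ge\alpha$. We may also assume $p>\alpha+h$, since otherwise there is nothing to prove.

We have $f(\alpha)=1$ and $(\ln f)'(\lambda)=\frac{p-\lambda}{\lambda(1-\lambda)}$, so $f$ increases on $[\alpha,p]$. On $[\alpha,\alpha+h]$, the denominator is at most $(\alpha+h)(1-\alpha)\le v+h$. Hence

$$u\ \ge\ \ln f(\alpha+h)\ =\ \int_\alpha^{\alpha+h}\frac{p-\lambda}{\lambda(1-\lambda)}\,d\lambda\ \ge\ \frac{h\,(p-\alpha-h/2)}{v+h}.$$

Rearranging and using $uv=h^2/2$ gives $p-\alpha\le u+uv/h+h/2=u+h$. ∎
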